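\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathrm T}}

\begin{document}
\begin{frontmatter}

\title{Uniform clearance of barrier-based admittance control under persistent human force, with application to Remote Center of Motion manipulation near point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A passive admittance model with a barrier potential keeps a hand-guided tool out of a forbidden region. However, the clearance guaranteed by passivity decays to zero while the user keeps pushing, which leaves no margin for sampling or perception errors.
We prove that a bounded force acting for an unlimited time stores only a bounded energy in a fully damped holonomic mechanical system, provided that its barriers are steeper than the logarithm, act in a bounded region and are built on static semialgebraic constraints. The bound depends on the number and algebraic complexity of the constraints but not on their coefficients, and no constraint qualification is needed.
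For the remote center of motion controller of Kastritsi and Doulgeri, started on its constraint and operated away from kinematic singularities, this gives one whole-tool clearance for all times and all clouds of $N$ points in a given workspace, for given bounds on the force and the initial energy. With a rational barrier the inverse clearance is polynomial in $N$ and in these bounds, and Euler integration in tool coordinates stays safe with a polynomially small period and perception error. Conversely, some clouds let an arbitrarily small force bring the tool tip to a clearance polynomially small in $N$. The constants are not evaluated numerically.
\end{abstract}

\begin{keyword}
Physical Human-Robot Interaction \sep active constraints \sep barrier potentials \sep RCM manipulation \sep sampled-data control
\end{keyword}
\end{frontmatter}

\section{Introduction}

In hands-on robotic surgery the surgeon moves a tool that is held by a robot. The robot keeps the tool on a remote center of motion (RCM) at the entry port and keeps it away from vessels and other sensitive tissue. Kastritsi and Doulgeri \cite{KD} achieve both objectives with one passive admittance model. They cover the tissue by spheres centered at the points of a cloud and attach to each sphere a potential that is infinite on its surface. Bounded energy then implies a positive clearance.

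Their energy bound assumes a square integrable human force. If the force is only bounded, the same argument allows the energy to grow linearly in time, and the guaranteed clearance tends to zero. This matters in practice, because the stiffness of a barrier is unbounded near the obstacle. Without a lower bound on the clearance, the argument justifies no fixed sampling period and no fixed tolerance for perception or tracking errors.

Damping does not obviously close this gap. It removes energy only when the tool moves quickly, whereas the user may wedge the tool slowly between several spheres, or shake it in a narrow passage where large repulsive forces nearly cancel. Moreover, the cloud is produced by a camera, so the designer cannot rule out any particular arrangement of the spheres.

In this work, we show that for a given number of points in a given workspace, no arrangement lets a bounded force accumulate unbounded energy, and that one bound serves for all arrangements. This follows from a general theorem on damped mechanical systems with semialgebraic constraints.

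\subsection{Related Works}

Repulsive potentials for obstacle avoidance are due to Khatib \cite{Khatib}, and the use of total energy to exclude collisions of an unforced robot is developed by Koditschek \cite{Kod}. Their role as active constraints is surveyed in \cite{Bowyer}. Colgate and Schenkel \cite{CS} showed that sampling limits the stiffness of a virtual wall that can be rendered passively.

Persistent disturbances are commonly handled by a change of controller. Input-to-state safety \cite{KA} starts from a barrier function satisfying a robust differential inequality and gives invariance of an enlarged set. In \cite{Mehdifar} coupled constraints are merged into one, for which a robust feedback is designed. Euler discretizations of funnel controllers are studied in \cite{Berger}. Here the passive controller is kept, and the required inequality is proved from the geometry.

The closest analysis of singular potentials is that of Herzog and Mattingly \cite{HM}, for Langevin dynamics. They correct the energy by a multiple of $v\T\nabla V/|\nabla V|^2$, assuming that $|\nabla V|\to\infty$ and $\|\nabla^2V\|/|\nabla V|^2\to0$ as $V\to\infty$. For the barrier of \cite{KD} the second condition already fails between two tangent spheres. Two nearly tangent spheres produce an equilibrium at an arbitrarily high level, so no Lyapunov function decreases above one level common to all clouds. We also correct the energy by a term linear in the velocity. This is the classical virial method, which Palamodov \cite{Pal} applied to instability problems with vector fields adapted to a single analytic potential.

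Estimates that are independent of the coefficients of a polynomial are known for its near-critical values \cite{Yomdin} and for the length of its gradient trajectories \cite{DK}. We borrow from this theory, in particular from \cite{Kurdyka}, the idea of differentiating along a semialgebraic curve of worst points. Semialgebraic methods also cover unforced momentum dynamics \cite{JLL} and first order methods with persistent errors \cite{BLMP}. We are not aware of a coefficient-independent energy bound for persistently forced second order systems.

\subsection{Contributions}

Let $F\ge1$ bound the force and let $E_0$ bound the initial energy. The obstacles are static and lie in a fixed bounded region, and the damping is bounded and uniformly positive definite.

\begin{enumerate}[(i)]
\item For sums of barriers $\varphi(g_i)$ with $g_i$ semialgebraic and $s|\varphi'(s)|\to\infty$ as $s\to0$, the energy has a bound that is independent of time and of the coefficients of the $g_i$. If the potential is itself semialgebraic of complexity $m$, the bound is $2E_0+\mathrm{poly}(m)F^2$ (Theorem \ref{thm:energy}).
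\item For the ideal RCM model of \cite{KD} and any cloud of $N$ points, the energy is at most $e^{\mathrm{poly}(N)}(E_0+F^4)$. A rational barrier improves this to $2E_0+\mathrm{poly}(N)F^2$ (Corollary \ref{cor}).
\item Euler integration in tool coordinates is safe for all time, including between samples, if the period and the perception error are below thresholds common to all these clouds (Theorem \ref{thm:euler}).
\item The dependence on $N$ cannot be removed. For the rational barrier in the tool-tip case, the worst clearance lies between two negative powers of $N$ (Theorem \ref{thm:lower}).
\end{enumerate}

The main new tool is Theorem \ref{thm:field}. Among polynomially many successive ranges of clearance, at least one admits a vector field that moves away from all nearby constraints at once and has a controlled Lipschitz constant. A finiteness principle of Fefferman and Shvartsman \cite{FS} reduces its construction to a bounded number of poses.

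Section \ref{sec:problem} states the problem and Section \ref{sec:back} recalls the controller and the mathematical tools. Section \ref{sec:main} proves the guarantees, Section \ref{sec:lower} constructs the unfavorable clouds, and Section \ref{sec:concl} concludes.

\section{Problem Description}\label{sec:problem}

Let the poses $q$ form a closed smooth semialgebraic submanifold $Q\subset\R^n$ of dimension $n_f$. Let $B(q):\R^{n_f}\to T_qQ$ be a linear isomorphism that is smooth in $q$, with $\|B\|\le\kappa$. Let $\Omega\subset Q$ be the open set of permitted poses. The potential $V:\Omega\to[0,\infty)$ is $C^1$ and vanishes for $|q|\ge R$, where $R\ge1$. Define $\nabla V\in\R^{n_f}$ by $v\T\nabla V=dV(Bv)$.

A \emph{motion with force bound $F\ge1$} is a locally absolutely continuous curve $(q,v)$ in $\Omega\times\R^{n_f}$, defined on an interval starting at $t=0$, such that almost everywhere
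\begin{equation}\label{eq:model}
\dot q=B(q)(v+e),\qquad \dot v=-\nabla V(q)-Dv+c+u .
\end{equation}
Here $D,c,u,e$ are measurable functions of time with
\begin{equation}\label{eq:bounds}
\begin{gathered}
D\succeq D_{\min}I,\quad \|D\|\le D_{\max},\quad v\T c=0,\quad |c|\le\kappa|v|^2,\\
|u|\le F,\qquad |e|\,(1+|\nabla V(q)|)\le1,
\end{gathered}
\end{equation}
and $D_{\min}>0$. The input $u$ is the human force, and may depend on the past motion in any way. The term $c$ accounts for Coriolis forces, so a revolute manipulator with inertia $M(q)$ is included by taking $v=M^{1/2}\dot q$. The term $e$ will absorb integration errors. The energy is
\[
E=\tfrac12|v|^2+V(q).
\]

Given $F$ and $E(0)\le E_0$, we seek an upper bound on $E$ that
\begin{itemize}
\item holds for all time and for every input,
\item does not depend on the positions of the obstacles,
\item survives sampling and small perception errors.
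\end{itemize}

The \emph{fixed data} are $Q,B,R,\kappa,D_{\min},D_{\max}$, together with the tool, barrier and workspace parameters introduced below. We write $C$ for a constant and $P(\cdot)$ for a polynomial that depend only on the fixed data. Both may change from line to line.

\section{Background}\label{sec:back}

\subsection{The RCM admittance model}\label{sec:rcm}

Consider the target model of \cite{KD}, started on the invariant set where the RCM error and its derivative vanish, with the robot away from kinematic singularities. The tip is then at $p_t=p_c+\lambda n_t$, where $p_c$ is the port and $n_t$ is the third column of the tool orientation $R_t$. Thus $q=(\lambda,R_t)\in Q=\R\times SO(3)\subset\R^{10}$.

The first four free velocities of \cite{KD} are $v=(\dot\lambda,\omega)$, where $\dot R_t=\widehat\omega R_t$. The remaining ones are decoupled and do not move the tool. By the power balance in the proof of \cite[Theorem 1]{KD} and its whole-tool extension, the filtered repulsive force is $-\nabla V$. Hence the free motion dynamics are
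\begin{equation}\label{eq:rcm}
\dot\lambda=v_1,\qquad \dot R_t=\widehat\omega R_t,\qquad \dot v+Dv=u-\nabla V(q),
\end{equation}
where $u$ consists of the axial human force and the human torque about the port. The variable damping of \cite{KD} lies between two positive constants. So \eqref{eq:rcm} is an instance of \eqref{eq:model} with $c=e=0$.

\subsection{Barrier potentials of a point cloud}

Let $p_1,\dots,p_N$ be points within distance $R_0$ of the port, each the center of a forbidden sphere of radius $d_c>0$. The tool is a capsule of radius $r$ around the segment from $p_t$ to $p_t-l_tn_t$. The \emph{tool-tip case} is $l_t=r=0$. Let $\rho_i(q)$ be the distance from $p_i$ to the segment. Put $\rho_c=d_c+r$ and $\rho_o=\rho_c+d_0$, where $d_0$ is the range of the potential. The \emph{clearance} is $\min_i\rho_i-\rho_c$, and $\Omega$ is the set where it is positive.

We consider $V=\sum_iV_i$, where $V_i=0$ for $\rho_i\ge\rho_o$ and otherwise one of the following holds, with a gain $k>0$:
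\begin{align}
V_i&=\tfrac k2\ln^2\big(g_i(2-g_i)\big), & g_i&=\frac{\rho_i-\rho_c}{d_0},\label{eq:log}\\
V_i&=k\Big(\frac1{y_i}-1\Big)^2, & y_i&=\frac{\rho_i^2-\rho_c^2}{\rho_o^2-\rho_c^2}.\label{eq:rat}
\end{align}
Barrier \eqref{eq:log} is that of \cite{KD}. Barrier \eqref{eq:rat} is a rational variant of that of \cite{Khatib}, and it leaves \eqref{eq:rcm} passive with storage $E$. Both potentials vanish when $|\lambda|\ge R_0+l_t+\rho_o$, which determines $R$.

Since $g_i(2-g_i)\le2g_i$, and $y_i\le g_i$ for $\rho_c<\rho_i\le\rho_o$, the inequality $V\le H$ implies a clearance of at least
\begin{equation}\label{eq:clear}
\bar s(H)=\frac{d_0}2e^{-\sqrt{2H/k}}\ \text{ for \eqref{eq:log}},\qquad
\bar s(H)=\frac{d_0}{1+\sqrt{H/k}}\ \text{ for \eqref{eq:rat}}.
\end{equation}

Notice that $\rho_i^2$ is the squared distance from $R_t\T(p_i-p_c)-\lambda(0,0,1)\T$ to a fixed segment. It is therefore a polynomial of bounded degree on each of at most three pieces, and its gradient is locally Lipschitz jointly in $(q,p_i)$.

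\subsection{Semialgebraic sets and Lipschitz selections}

A set has \emph{complexity at most $m$} if it is a Boolean combination of sign conditions on polynomials whose degrees sum to at most $m$. The coefficients are arbitrary real numbers. The complexity of a function is that of its graph. We use the following facts, always with a bounded number of variables.

\begin{enumerate}[(F1)]
\item A first order formula whose polynomials have degrees summing to at most $m$ defines a set of complexity at most $P(m)$. These polynomials realize at most $P(m)$ sign patterns \cite[Chapters 7, 11, 14]{BPR}.
\item If $S\subset\R\times\R^{n'}$ has complexity at most $m$, there is a function $s\mapsto x(s)$ of complexity at most $P(m)$, defined on the projection of $S$, with $(s,x(s))\in S$. This is the coordinatewise definable choice of \cite[Chapter 6]{vdD}, combined with (F1).
\item A semialgebraic function of one variable is continuous and monotone on the intervals between finitely many points \cite[Chapter 3]{vdD}. By (F1), $P(m)$ points suffice for complexity $m$.
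\item (Bloch \cite[Chapter XII]{Conway}.) There is an absolute constant $\beta_0>0$ such that, if $\psi$ is holomorphic on a disc with center $s$ and radius $\tau$, its image contains an open disc of radius $\beta_0\tau|\psi'(s)|$.
\item (Fefferman and Shvartsman \cite[Theorem 1.1]{FS}.) For each $n$ there is $\Gamma\ge1$ with the following property. Assign a nonempty compact convex subset of $\R^n$ to each point of a metric space. If every subset of at most $2^n$ points admits an $L$-Lipschitz selection, then the whole space admits a $\Gamma L$-Lipschitz selection.
\end{enumerate}

\section{The Uniform Clearance Guarantee}\label{sec:main}

We first construct vector fields that lead away from the constraints. We then show that each such field yields an energy level that no motion can cross from below. The whole-tool guarantee and its sampled-data version follow in separate subsections.

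\subsection{Escape fields}

The first lemma is a form of the classical derivative estimate for multivalent functions without zeros \cite{Hayman}.

\begin{lemma}\label{lem:one}
Let $f$ be a real function of complexity at most $m$ on a bounded open interval of $(0,\infty)$. After removing at most $P(m)$ points, the following holds on each remaining interval $I$. The function $f$ is analytic, and it is either identically zero or nowhere zero. In the second case $sf'(s)/f(s)$ is monotone and
\begin{equation}\label{eq:bloch}
|f'(s)|\le \frac{P(m)\,|f(s)|}{\operatorname{dist}(s,\partial I)} .
\end{equation}
\end{lemma}

\begin{proof}
The graph has empty interior, so at each of its points one of the nonzero polynomials describing it vanishes. Hence $\Pi(s,f(s))=0$ for a square-free polynomial $\Pi(s,y)$ of degree at most $m$. Regard $\Pi$ as a polynomial in $y$. Remove the real parts of all complex zeros of its leading coefficient, its lowest nonzero coefficient and its discriminant. Remove also the discontinuities of $f$.

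Let $I$ be a remaining interval. On the strip $I+\mathrm i\R$ the roots of $\Pi(s,\cdot)$ are holomorphic functions of $s$ that are pairwise distinct at every point. By continuity, $f$ is the restriction of one of them, which we also call $f$. It is identically zero or has no zero in the strip.

Suppose that $f$ is not constant, and let $y_0\in\mathbb C$. If $\Pi(\cdot,y_0)\equiv0$, then the constant $y_0$ is another root function, so $f$ omits this value. Otherwise $f$ takes the value $y_0$ at no more than $m$ points. Thus the image of a branch of $\log f$ contains no open disc of radius greater than $\pi m$, since such a disc contains $m+1$ points spaced by $2\pi\mathrm i$. Applying (F4) to $\log f$ gives \eqref{eq:bloch}.

Finally, $sf'/f$ has complexity at most $P(m)$ by (F1). By (F3) it is monotone after the removal of $P(m)$ further points.
\end{proof}

Let $g_i:\Omega\to(0,\infty)$ be at most $m$ functions of class $C^1$, each of complexity at most $m$. For $0<a<b$ and $L\ge1$, an \emph{$(a,b,L)$-escape field} is a tangent vector field $X$ on the set
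\[
K_a=\{q\in\Omega:\ |q|\le R+1,\ g_i(q)\ge a\text{ for all }i\}
\]
such that, for all $q,q'\in K_a$ and all $i$,
\begin{gather}
|X(q)|\le L,\qquad |X(q)-X(q')|\le L|q-q'|,\qquad |dg_i(X)|\le Lg_i,\label{eq:esc1}\\
dg_i(X)\ge g_i\quad\text{wherever } g_i\le b.\label{eq:esc2}
\end{gather}
Such a field need not exist. For instance, \eqref{eq:esc2} cannot hold at a pose of $K_a$ where two constraints with $g_i\le b$ have opposite gradients. The next theorem shows that obstructions of any kind affect only a limited number of ranges $[a,b]$.

\begin{theorem}\label{thm:field}
There is an integer $J\le P(m)$, depending only on $Q$, $R$ and $m$, with the following property. Let $0<\delta\le1$, and let $b_0>b_1>\dots>b_J>0$ satisfy
\begin{equation}\label{eq:ratios}
1+\delta\le b_0/b_1\le b_1/b_2\le\dots\le b_{J-1}/b_J .
\end{equation}
Then a $(b_j,b_{j-1},J/\delta)$-escape field exists for some $j\in\{1,\dots,J\}$.
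\end{theorem}

\begin{proof}
The integer $J$ and a number $L_0\ge1$ will be chosen below. Consider tuples $x=(x_1,\dots,x_{2^n})$ of poses in $\Omega$ with $|x_l|\le R+1$, repetitions allowed. Put $\underline g(x)=\min_{i,l}g_i(x_l)$. For $s>0$, call $x$ \emph{$s$-blocked} if there are no vectors $\xi_l\in T_{x_l}Q$ such that, for all $i,l,l'$,
\begin{equation}\label{eq:blocked}
\begin{gathered}
|\xi_l|\le L_0,\qquad |\xi_l-\xi_{l'}|\le L_0|x_l-x_{l'}|,\qquad |dg_i(\xi_l)|\le L_0g_i(x_l),\\
dg_i(\xi_l)\ge g_i(x_l)\quad\text{if } g_i(x_l)\le s .
\end{gathered}
\end{equation}
An $s$-blocked tuple is $s'$-blocked for every $s'\ge s$. It also satisfies $\underline g(x)\le s$, since otherwise $\xi_l=0$ solves \eqref{eq:blocked}.

\emph{Reduction to tuples.} The conditions in \eqref{eq:blocked} that involve a single pose define a compact convex subset of $\R^n$. Suppose that no $b$-blocked tuple has $\underline g\ge a$. Then (F5), applied on $K_a$ to these sets with $s=b$, gives an $(a,b,\Gamma L_0)$-escape field. We therefore assume that for every $j=1,\dots,J$ there is a $b_{j-1}$-blocked tuple with $\underline g\ge b_j$, and derive a contradiction.

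\emph{A curve of blocked tuples.} For $s\in(b_{J-1},b_0)$ let $G(s)\in(0,s]$ be the supremum of $\underline g$ over the $s$-blocked tuples. Our assumption gives $G(b_j)\ge b_{j+1}$. By (F2) we can choose an $s$-blocked tuple $x(s)$ with $(1+\delta)\underline g(x(s))>G(s)$. Then
\begin{equation}\label{eq:lowerg}
\underline g(x(b_j))\ge b_{j+1}/(1+\delta)\ge b_{j+2},\qquad 1\le j\le J-2 .
\end{equation}
The curve $x(s)$ has complexity at most $P(m)$. To see this, apply (F1) to the definition of each $dg_i$ separately, and then to \eqref{eq:blocked} and to the supremum. The numbers $L_0,\delta,b_0,b_{J-1}$ enter only as coefficients, so the bound does not depend on them or on $J$.

Put $h_{il}(s)=g_i(x_l(s))$. Apply Lemma \ref{lem:one} to every coordinate of every $x_l$ and $x_l-x_{l'}$, to every $h_{il}$, and to every $h_{il}(s)-s$. Let the integer $P_1\le P(m)$ bound both the total number of removed points and the constant in \eqref{eq:bloch}. We now choose
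\[
J=9P_1+11,\qquad L_0=4P_1(R+1)/\delta .
\]
The $P_1+1$ intervals $[b_{j+4},b_{j-4}]$, for $j=5,14,\dots,9P_1+5$, are disjoint and lie in $(b_{J-1},b_0)$. Fix one that contains no removed point. On it the set of \emph{active} pairs $(i,l)$, those with $h_{il}(s)\le s$, is constant.

\emph{The active constraints increase along the curve.} Let $h=h_{il}$ be active and let $t\in\{j-4,j\}$. We have $h(b_t)\ge b_{t+2}$ by \eqref{eq:lowerg}, and $h(b_{t+4})\le b_{t+4}$. Using \eqref{eq:ratios},
\[
\ln\frac{h(b_t)}{h(b_{t+4})}\ge\ln\frac{b_{t+2}}{b_{t+4}}\ge\frac12\ln\frac{b_t}{b_{t+4}} .
\]
By the mean value theorem in the variable $\ln s$, we have $sh'/h\ge1/2$ at some point on each side of $b_j$. As $sh'/h$ is monotone, it follows that
\begin{equation}\label{eq:half}
2b_jh'(b_j)\ge h(b_j).
\end{equation}

\emph{The velocity of the curve solves \eqref{eq:blocked}.} Set $\xi_l=2b_jx_l'(b_j)\in T_{x_l(b_j)}Q$. The distance from $b_j$ to the ends of the chosen interval is at least $\delta b_j/2$. So \eqref{eq:bloch} gives
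\[
2b_j|f'(b_j)|\le(4P_1/\delta)\,|f(b_j)|
\]
for each function $f$ to which the lemma was applied. For the coordinates of $x_l$, the coordinates of $x_l-x_{l'}$ and the functions $h_{il}$, this yields the first three conditions of \eqref{eq:blocked}, respectively. The last condition is \eqref{eq:half}. Thus $x(b_j)$ is not $b_j$-blocked, which is the required contradiction.

Hence one of the ranges has an escape field with constant $4\Gamma P_1(R+1)/\delta$. The conclusion persists when $J$ is increased, so we may take $J\ge4\Gamma P_1(R+1)$.
\end{proof}

\begin{remark}
Notice that the index $j$ depends on the obstacles, whereas the list $b_0,\dots,b_J$ can be fixed in advance. This is the source of uniformity in what follows. The field is used only in the analysis, and the controller does not compute it.
\end{remark}

\subsection{The energy bound}

\begin{lemma}\label{lem:gate}
There is $C_0\ge1$, depending only on the fixed data, with the following property. Let $0<\Delta<H$ and $\nu\ge0$. Let $X$ be a tangent field on $\{V\le H,\ |q|\le R+1\}$ whose norm and Lipschitz constant are at most $1$. Suppose that
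\begin{gather}
dV(X)\le\nu\ \text{ everywhere},\qquad dV(X)\le-C_0F^2\ \text{ where }V\ge H-\Delta,\label{eq:gate1}\\
\Delta\ge C_0\big(F^2+\nu+\sqrt H\big).\label{eq:gate2}
\end{gather}
Then every motion with force bound $F$ and $E(0)\le H-\Delta$ satisfies $E<H$ at all times.
\end{lemma}

\begin{proof}
Let $\chi$ be the piecewise linear function of $|q|$ that equals $1$ for $|q|\le R$ and $0$ for $|q|\ge R+1$. Define $Y=\chi B^{-1}X$ on $\{V\le H\}$, with $Y=0$ for $|q|\ge R+1$. The smooth map $B^{-1}$ is bounded and Lipschitz on compact subsets of $Q$, so the norm and the Lipschitz constant of $Y$ are at most $C$. For $|q|\le R$ we have $Y\T\nabla V=dV(X)$. For $|q|\ge R$ both $V$ and $\nabla V$ vanish. Hence $Y\T\nabla V$ obeys \eqref{eq:gate1} on all of $\{V\le H\}$.

While $E\le H$, the function $Y(q(t))$ is absolutely continuous with derivative bounded by $C(|v|+1)$. From \eqref{eq:model}, \eqref{eq:bounds} and $F\ge1$ we get
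\begin{align*}
\frac d{dt}(Y\T v)&\ge-Y\T\nabla V-C_1(|v|^2+F^2),\\
\dot E&\le1-D_{\min}|v|^2+F|v|\le-\tfrac34D_{\min}|v|^2+CF^2,
\end{align*}
where $C_1$ depends only on the fixed data. Put $\varepsilon=\min\{1,D_{\min}/(4C_1)\}$ and consider the candidate Lyapunov function $W=E-\varepsilon Y\T v$. It satisfies
\begin{equation}\label{eq:W}
\dot W\le-\tfrac12D_{\min}|v|^2+CF^2+\varepsilon Y\T\nabla V,\qquad |W-E|\le C\sqrt H .
\end{equation}

Suppose that $H-\Delta/2\le E\le H$. If $V\ge H-\Delta$, then $\dot W\le(C-\varepsilon C_0)F^2$. Otherwise $|v|^2\ge\Delta$, and $\dot W\le-\frac12D_{\min}\Delta+CF^2+\nu$. For large $C_0$, both bounds are nonpositive.

If $E$ ever reached $H$, it would rise from $H-\Delta/2$ to $H$ over a time interval on which it stays between these values. There $W$ does not increase, so \eqref{eq:W} gives $\Delta/2\le2C\sqrt H$. For large $C_0$ this contradicts \eqref{eq:gate2}.
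\end{proof}

Call $\varphi\in C^1(0,\infty)$ a \emph{steep profile} if $\varphi=0$ on $[1,\infty)$, $\varphi'<0$ on $(0,1)$, and
\[
w(s):=-s\varphi'(s)\to\infty\quad\text{as }s\to0 .
\]
In particular, $\varphi(s)\to\infty$ as $s\to0$. The profiles of \eqref{eq:log} and \eqref{eq:rat} are steep. We can now state the main result.

\begin{theorem}\label{thm:energy}
Consider any motion \eqref{eq:model}, \eqref{eq:bounds} with force bound $F\ge1$ and $E(0)\le E_0$. The following statements hold at all times.
\begin{enumerate}
\item Let $V=\sum_i\varphi(g_i)$, where $\varphi$ is a steep profile and the $g_i:\Omega\to(0,\infty)$ are at most $m$ functions of class $C^1$ and complexity at most $m$. Then $E$ is bounded by a number that depends only on $\varphi,m,E_0,F$ and the fixed data.
\item If moreover $\varphi$ is the profile of \eqref{eq:log}, then $E\le e^{P(m)}(E_0+F^4)$.
\item If instead $V$ is itself semialgebraic of complexity at most $m$, then $E\le2E_0+P(m)F^2$.
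\end{enumerate}
\end{theorem}

\begin{proof}
For statement (1), take $J$ from Theorem \ref{thm:field}, with $\delta=1$. We construct $b_0,\dots,b_J$ without reference to the $g_i$. Start with any $b_0\in(0,1)$. Given $b_{j-1}$, put $\nu_j=m\max_{s\ge b_{j-1}}w(s)$ and choose $\sigma_j\in(0,b_{j-1}]$ such that
\begin{equation}\label{eq:sigma}
w(s)\ge J(\nu_j+C_0F^2)\quad\text{for all }s\le\sigma_j .
\end{equation}
Then choose $b_j$ so small that \eqref{eq:ratios} holds so far and that $H_j=\varphi(b_j)$ satisfies
\begin{equation}\label{eq:Hj}
H_j/2\ge\max\Big\{E_0,\ m\varphi(\sigma_j),\ C_0\big(F^2+\nu_j+\sqrt{H_j}\big)\Big\}.
\end{equation}

Theorem \ref{thm:field} gives an index $j$ and a $(b_j,b_{j-1},J)$-escape field $X$. Since $V\le H_j$ implies $g_i\ge b_j$ for all $i$, this field is defined on the set required by Lemma \ref{lem:gate}. By \eqref{eq:esc1} and \eqref{eq:esc2},
\[
dV(X/J)=-\frac1J\sum_iw(g_i)\frac{dg_i(X)}{g_i}\le\nu_j-\frac1J\sum_{i:\ g_i\le b_{j-1}}w(g_i).
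\]
The right side is always at most $\nu_j$. If $V\ge H_j/2$, then \eqref{eq:Hj} forces $g_i\le\sigma_j$ for some $i$, and by \eqref{eq:sigma} the right side is at most $-C_0F^2$. Lemma \ref{lem:gate}, applied to $X/J$ with $H=H_j$ and $\Delta=H_j/2$, gives $E<H_j\le H_J$. This proves statement (1).

For statement (2) we make these choices explicit. Write $\ell=\ln(1/s)$. Here
\[
w(s)=k\,\frac{2-2s}{2-s}\,\ln\frac1{s(2-s)} .
\]
Thus $\varphi\le k\ell^2/2$ and $w\le k\ell$ for $s\le1$, while $\varphi\ge k\ell^2/8$ and $w\ge k\ell/4$ for $s\le1/4$. Take
\[
\ell_j=(32Jm^2)^j\ell_0,\qquad b_j=e^{-\ell_j},\qquad \sigma_j=e^{-8Jm\ell_{j-1}},
\]
with $\ell_0=C(F^2+\sqrt{E_0})$ and $C$ large. Then \eqref{eq:ratios} holds and $\nu_j\le mk\ell_{j-1}$. On $(0,\sigma_j]$ we have $w\ge2Jmk\ell_{j-1}$, which gives \eqref{eq:sigma}. Moreover,
\[
H_j/2\ge64kJ^2m^4\ell_{j-1}^2,\qquad m\varphi(\sigma_j)\le32kJ^2m^3\ell_{j-1}^2 .
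\]
This gives \eqref{eq:Hj}, whose other two requirements follow from the choice of $\ell_0$. Therefore $E\le k\ell_J^2/2\le e^{P(m)}(E_0+F^4)$.

For statement (3), apply Theorem \ref{thm:field} to the single function $g=1/(1+V)$, whose complexity is at most $P(m)$. Put
\[
\delta=\frac1{2J},\qquad H_0=E_0+72C_0^2J^3F^2,\qquad 1+H_j=(1+\delta)^j(1+H_0),
\]
and $b_j=1/(1+H_j)$. Notice that $1+H_j\le2(1+H_0)$ for $j\le J$. For some $j$ we obtain an escape field $X$ with constant $L=2J^2$. As $dV=-(1+V)\,dg/g$, it satisfies
\[
dV(X)\le L(1+V)\ \text{ where }V\le H_j,\qquad dV(X)\le-(1+V)\ \text{ where }H_{j-1}\le V\le H_j .
\]
We apply Lemma \ref{lem:gate} to $\theta X/L$, where $\theta=\delta/(6C_0)$, with
\[
H=H_j,\qquad \Delta=H_j-H_{j-1}\ge\delta(1+H_0),\qquad \nu=2\theta(1+H_0).
\]
By the choice of $H_0$ we have $\theta(1+H_0)/L\ge C_0F^2$, so \eqref{eq:gate1} holds. Each of $C_0F^2$, $C_0\nu$ and $C_0\sqrt H$ is at most $\delta(1+H_0)/3$, so \eqref{eq:gate2} holds. Finally, $E(0)\le H_{j-1}$. Hence $E<H_j\le2(1+H_0)$, which proves statement (3).
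\end{proof}

\subsection{Application to the whole tool}

\begin{corollary}\label{cor}
Consider the tool-tip or whole-tool model of Section \ref{sec:back}, with any cloud of at most $N$ points within distance $R_0$ of the port. Every motion with force bound $F\ge1$ and $E(0)\le E_0$ satisfies $E\le H$ at all times, where
\begin{equation}\label{eq:H}
H=e^{P(N)}(E_0+F^4)\ \text{ for \eqref{eq:log}},\qquad H=2E_0+P(N)F^2\ \text{ for \eqref{eq:rat}}.
\end{equation}
In particular, the clearance never falls below the value $\bar s(H)$ in \eqref{eq:clear}.
\end{corollary}

\begin{proof}
For \eqref{eq:log}, the functions $g_i$ are $C^1$ on $\Omega$ and have bounded complexity, so statement (2) of Theorem \ref{thm:energy} applies with $m=CN$.

For \eqref{eq:rat}, each $V_i$ is piecewise rational of bounded degree. The set $\Omega$ and all the pieces are determined by the signs of at most $CN$ polynomials of bounded degree. By (F1) there are at most $P(N)$ sign patterns, and on each of them $V$ is a rational function of degree at most $CN$. So $V$ has complexity at most $P(N)$, and statement (3) applies.
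\end{proof}

\subsection{Sampled-data implementation}

For a pose $q=(\lambda,R_t)$ and $z=(z_1,z_\omega)\in\R\times\R^3$, write $q\oplus z=(\lambda+z_1,\ e^{\widehat z_\omega}R_t)$. Consider the Euler scheme with period $T_s$,
\begin{equation}\label{eq:euler}
q_{j+1}=q_j\oplus T_s(v_j+e_j),\qquad
v_{j+1}=v_j+T_s\big(u_j-D_jv_j-\nabla V^{j}(q_j)\big).
\end{equation}
Here $|u_j|\le F$, the matrices $D_j$ obey \eqref{eq:bounds}, and $|e_j|\le\eta$ is an integration error. The potential $V^j$ is computed from a perceived cloud in which each true point is displaced by at most $\eta$. The displacements may change arbitrarily from one sample to the next. Between samples the tool follows $q(t)=q_j\oplus(t-jT_s)(v_j+e_j)$.

\begin{theorem}\label{thm:euler}
In the setting of Corollary \ref{cor}, let $H$ be given by \eqref{eq:H} with $F+1$ in place of $F$. Put $\bar s=\bar s(H)$ and
\[
A=F+\sqrt H+N(d_0/\bar s)^4 .
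\]
There is $\varepsilon_0>0$, depending only on the fixed data, with the following property. If $E(0)\le E_0$, $T_s\le\varepsilon_0/A^2$ and $\eta\le\varepsilon_0/A$, then \eqref{eq:euler} is defined for all $j$, and $q(t)$ has clearance at least $\bar s$ from the true cloud for all $t\ge0$. For barrier \eqref{eq:rat}, $A$ is bounded by a polynomial in $N$, $F$ and $E_0$.
\end{theorem}

\begin{proof}
Let $v(t)$ interpolate the $v_j$ linearly. We show by induction that $(q,v)$ is a motion on $[0,jT_s]$, for the true potential, with force bound $F+1$. The claim is trivial for $j=0$. If it holds for $j$, Corollary \ref{cor} gives $|v_j|\le\sqrt{2H}$ and a clearance of at least $\bar s$ at $q_j$.

During the next period the pose moves by at most $CT_sA\le C\varepsilon_0/A$. Notice that $1/A\le\bar s/d_0$ and that $\rho_i$ is $C$-Lipschitz in $(q,p_i)$. For small $\varepsilon_0$, the clearance during this period is therefore at least $\bar s/2$. This holds for the true cloud and for every cloud whose points are displaced by at most $\eta$.

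At such clearances, differentiation of \eqref{eq:log} or \eqref{eq:rat} shows that $C(d_0/\bar s)^4$ bounds both $|\nabla V_i|$ and its local Lipschitz constant in $(q,p_i)$. Summing over $i$ yields
\[
|\nabla V(q(t))|\le CA,\qquad |\nabla V(q(t))-\nabla V^j(q_j)|\le CA(T_sA+\eta),
\]
and hence $|v(t)-v_j|\le CT_sA$. On this period, \eqref{eq:model} holds with $D=D_j$, $c=0$ and
\begin{align*}
e(t)&=v_j+e_j-v(t),\\
u(t)&=u_j+D_j(v(t)-v_j)+\nabla V(q(t))-\nabla V^j(q_j).
\end{align*}
The estimates above give $|e|(1+|\nabla V|)\le C\varepsilon_0$ and $|u-u_j|\le C\varepsilon_0$. For small $\varepsilon_0$ both are at most $1$, which completes the induction. Corollary \ref{cor} now applies at all times. The last claim follows from \eqref{eq:clear} and \eqref{eq:H}.
\end{proof}

\begin{remark}
No stability assumption is made on the loop through the user, so a delayed or noisy force measurement is allowed as long as it is bounded. If the physical tool stays within a distance less than $\bar s$ of its reference, it never touches the forbidden region. A joint space integrator is covered only when its errors can be written in the form \eqref{eq:euler}. Passivity of the sampled system is not claimed.
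\end{remark}

\section{Worst-case Point Clouds}\label{sec:lower}

Additional points only increase the potential, so one might expect them to improve safety. We show that they can instead create a gently rising spiral valley around an obstacle. The spiral is modeled on the classical example of a smooth gradient flow that does not converge \cite{PdM}.

\begin{theorem}\label{thm:lower}
Consider the tool-tip case of \eqref{eq:rcm}, with either barrier, any damping law obeying \eqref{eq:bounds}, and $R_0\ge5\rho_o$. For every $F_*>0$ there are $C_*,\alpha>0$ with the following property. For every $N\ge C_*$, there are a cloud of at most $N$ points and an input with $|u|\le F_*$ that take the tip from rest, with $E(0)\le1$, to a clearance of at most $C_*N^{-\alpha}$.
\end{theorem}

\begin{proof}
Write $V_i=\Phi(\rho_i^2)$. The function $\Phi$ is analytic on $(\rho_c^2,\rho_o^2]$ and has a zero of order $p$ at $\rho_o^2$, where $p=4$ for \eqref{eq:log} and $p=2$ for \eqref{eq:rat}. Fix a small $\varepsilon\in(0,1)$ and a target clearance $s_*<d_0/2$. Constants $C$ do not depend on these two numbers, and constants $C_\varepsilon$ do not depend on $s_*$.

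\emph{The valley.} Place a point $p_0$ at distance $2\rho_o$ from the port. Let $\mathcal P$ be the plane through $p_0$ orthogonal to $p_0-p_c$, with polar coordinates $(\rho,\vartheta)$ about $p_0$. On $\mathcal P$ the potential of $p_0$ is $\Phi_0(\rho)=\Phi(\rho^2)$.

Take a smooth cutoff $0\le\chi\le1$ that equals $1$ near $[\rho_c+s_*,\rho_o]$ and is supported in $[\rho_c+s_*/2,2\rho_o]$, with its first two derivatives bounded by $Cs_*^{-2}$. Define
\[
U=\varepsilon\chi(\rho)\Big(1+\sin\big(\vartheta-\Phi_0(\rho)/\varepsilon\big)\Big)\ge0 .
\]
On the spiral $\vartheta=\Phi_0(\rho)/\varepsilon$, $\rho_c+s_*\le\rho\le\rho_o$, we have
\[
\partial_\rho(\Phi_0+U)=0,\qquad \partial_\vartheta(\Phi_0+U)=\varepsilon .
\]
Hence the gradient of $\Phi_0+U$ along the spiral has norm at most $\varepsilon/\rho_c$. The functions $U$, $|\nabla U|$ and the Lipschitz constant of $\nabla U$ have a common bound $M$ with $1\le M\le C_\varepsilon s_*^{-C}$.

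\emph{Realization by points.} For small $\tau>0$ and $z_j\in\mathcal P$, place two points on the normal through $z_j$, one on each side of $\mathcal P$ at height $(\rho_o^2-\tau^2)^{1/2}>\rho_c$. Their potential at $z\in\mathcal P$ is $\beta(z-z_j)$, where
\[
\beta(z)=2\Phi(\rho_o^2-\tau^2+|z|^2).
\]
This function is supported in $|z|\le\tau$ and satisfies
\[
I_\beta:=\int\beta\ge\tau^{2p+2}/C,\qquad |\nabla\beta|\le C\tau^{2p-1},\qquad \operatorname{Lip}(\nabla\beta)\le C\tau^{2p-2}.
\]

Tile $\mathcal P$ by squares of side $\tau^{7/3}$. In each square $S$ choose $\lfloor I_\beta^{-1}\int_SU\rfloor$ distinct centers $z_j$, and put $\widetilde U=\sum_j\beta(\cdot-z_j)$. We compare $\nabla\widetilde U$ with $\nabla(U*\beta)/I_\beta$ at a given point. At most $C\tau^{-8/3}$ squares contribute, and their total mass under the measure $U\,dz/I_\beta$ is at most $CM\tau^{-2p}$. Moving mass within each square and rounding it to an integer therefore cause an error of at most
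\[
CM\tau^{-2p}\,\tau^{7/3}\,\tau^{2p-2}+C\tau^{-8/3}\,\tau^{2p-1}\le CM\tau^{1/3},
\]
because $p\ge2$. In addition, $|\nabla(U*\beta)/I_\beta-\nabla U|\le M\tau$.

Choosing $\tau=(\varepsilon/(CM))^3$ gives $|\nabla\widetilde U-\nabla U|\le\varepsilon$. Both functions vanish for $\rho\ge3\rho_o$, so $|\widetilde U-U|\le C\varepsilon$. The cloud lies within distance $5\rho_o$ of the port and has at most $C\tau^{-2p-2}\le C_\varepsilon s_*^{-1/\alpha}$ points, for some $\alpha>0$.

\emph{The input.} The cloud is symmetric about $\mathcal P$, so on this plane the repulsive force has no normal component. The spiral avoids the port, and hence it lifts to a smooth path of poses. Along this path $|\nabla V|\le C\varepsilon$, and at its outer end $V\le C\varepsilon$.

Traverse the path inward, starting from rest, with the input $u=\dot v+Dv+\nabla V$. For a sufficiently slow traversal $|u|\le C\varepsilon$. Now fix $\varepsilon$ so that $C\varepsilon\le\min\{F_*,1\}$. The motion ends at distance $s_*$ from the sphere around $p_0$, and we conclude by taking $s_*=(C_\varepsilon/N)^\alpha$.
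\end{proof}

\begin{remark}
For the rational barrier in the tool-tip case, Corollary \ref{cor} and Theorem \ref{thm:lower} place the worst clearance between two negative powers of $N$, for fixed $F,E_0\ge1$. The clouds above are very dense, so they violate the homogeneous density assumed in \cite{KD}, which bounds $N$ in a bounded workspace. They show that some restriction of this kind is needed for a uniform clearance, and that no bounded damping law can replace it.
\end{remark}

\section{Conclusions}\label{sec:concl}

For damped holonomic systems with steep barriers on static semialgebraic constraints in a bounded region, a bounded force produces a bounded energy, uniformly over constraints of given complexity. For RCM admittance control this gives a clearance, a sampling period and a perception tolerance that hold for all time and for every cloud of a given size in the workspace. With a rational barrier all three are inverse polynomial in the size of the cloud, the force and the initial energy.

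The constants come from quantifier elimination and are not evaluated, so the results do not certify a particular setting such as the 4 ms period used in \cite{KD}. For the barrier of \cite{KD} we do not know whether the factor $e^{P(N)}$ or the power $F^4$ is necessary. The plain logarithmic barrier and tissue motion larger than the tolerance $\eta$ are not covered.

\end{document}
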